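# How far can HierRank be extended beyond trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

The second stage of hierarchical multi-label classification can be cast as ranking all object–class pairs, ancestors first, so as to maximize an estimated area under the hit curve (CATCH). The HierRank algorithm of Ye et al. does this exactly when no class has two parents. We study hierarchies with $K$ classes and $q$ additional parent edges, for input values that need not respect the hierarchy. For fixed $q$, we give an exact algorithm that uses $O(K^{q+2}\log K)$ operations per object.

We then construct hierarchies that limit further improvement. They have no undirected cycle, and only one class has several parents. On them, maximizing CATCH is NP-hard, and W[2]-hard in $q$. A running-time exponent below $q-1$, for any fixed $q\ge3$, would give an exponential speed-up over exhaustive search for MAX-SAT with clauses of arbitrary width. With no complexity assumption, for each fixed $q\ge2$ there are arbitrarily large such hierarchies whose linear programming formulations all need $K^{0.58(q-1)}$ inequalities.

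Finally, for $M$ objects with nonnegative values, a fraction $1-1/M$ of the optimum is attainable in polynomial time on every hierarchy. A better constant for any fixed $M$ would beat the factor 2 for precedence-constrained scheduling.

## 1 Introduction

In hierarchical multi-label classification (HMC), an object that belongs to a class also belongs to every ancestor of that class. Two-stage methods train one classifier per class and then reconcile the scores with the hierarchy. Several important hierarchies, including the Gene Ontology, are directed acyclic graphs (DAGs) in which a class may have several parents.

Ye et al. (2022) treat the second stage as a ranking problem. Their objective, CATCH, is maximized by sorting posterior probabilities called multidimensional local precision rates (mLPRs). Estimated mLPRs can violate the hierarchy, so they propose HierRank, which maximizes the empirical CATCH among rankings that put ancestors first. Their optimality theorem is stated for forests. They also mention a DAG extension in a supplement, which we have not examined.

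The same optimization problem appears in scheduling, as total weighted completion time on one machine with precedence constraints. It is solvable in polynomial time for rooted trees (Horn, 1972), series-parallel orders (Lawler, 1978) and two-dimensional orders (Correa and Schulz, 2005; Ambühl and Mastrolilli, 2009). It is NP-hard in general, even with two parents per job (Lawler, 1978; Lenstra and Rinnooy Kan, 1978), and for interval orders (Ambühl et al., 2011). Prot and Bellenguez-Morineau (2018) survey this boundary.

These results do not say what each additional parent costs. They also leave open the case of *polytrees*, the DAGs with no undirected cycle. Polytrees are the natural next case for mLPR-based methods, because sum-product message passing remains exact on them. We know of no published hardness result for polytrees.

Our contributions are as follows.

(i) We extend HierRank to an exact algorithm whose exponent is $q+2$, where $q$ counts the additional parent edges.

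(ii) We show that ranking one object on a polytree can simulate a search over all $(q-1)$-tuples of vectors from given lists. This is the main result. It yields NP-hardness, W[2]-hardness, a conditional barrier at exponent $q-1$, and an unconditional lower bound for linear programs.

(iii) For nonnegative values, we show that the best polynomial-time approximation ratio for $M\ge2$ objects on general DAGs is $1-1/M$, unless the factor 2 for scheduling can be improved.

Section 2 fixes notation. Sections 3, 4 and 5 treat (i), (ii) and (iii), and Section 6 lists the remaining questions. The main construction is verified in the Supplement.

## 2 Notation and Model

Let $\mathcal G$ be a DAG on $K$ classes, and let $pa(k)$ be the set of parents of class $k$. Its number of **additional edges** is
$$q=\sum_{k=1}^K\max\{|pa(k)|-1,\,0\}.$$
Thus $q=0$ exactly when $\mathcal G$ is a forest.

For $M$ objects there are $n=MK$ *events*, arranged in $M$ disjoint copies of $\mathcal G$. Event $i$ has a value $V_i$, such as an estimated mLPR. A ranking $\pi$ gives event $i$ the rank $\pi_i$. It is **consistent** if every event comes after all its parents. We call a ranking *optimal* if it solves
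$$\max_{\pi\text{ consistent}}\ \mathrm{CATCH}(\pi;V),\qquad \mathrm{CATCH}(\pi;V)=\sum_{i=1}^n(n-\pi_i+1)V_i. \tag{2.1}$$

If values never increase from parent to child, as with true mLPRs, sorting solves (2.1). We allow arbitrary values, as HierRank does. Under the independence approximation of Ye et al., for instance, Gaussian scores with equal variances and distinct means can produce every vector in $(0,1)^n$. Adding a constant to all values, or multiplying them by a positive constant, does not change the optimal rankings.

We use three known facts (Sidney, 1975; Lawler, 1978).

* **(F1)** Cut a chain into *blocks* by repeatedly removing its shortest prefix of largest mean. For disjoint chains, it is optimal to list all blocks by non-increasing mean, breaking ties so that each chain keeps its order. This is the **Chain-Merge** step of HierRank.
* **(F2)** If the events split into parts with no edges between them, then Chain-Merge applied to any optimal rankings of the parts is optimal.
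* **(F3)** Any DAG can be partitioned in polynomial time into blocks $B_1,B_2,\dots$ of non-increasing mean that some optimal ranking lists consecutively, in this order. Moreover, no prefix of a consistent ranking of a block has a larger mean than the block.

HierRank ranks a tree by placing its root first and applying (F2) to the subtrees.

## 3 An Exact Ranking Algorithm for DAGs

### 3.1 The Effect of a Second Parent: A Toy Example

Take edges $A\to B$, $A\to Z$ and $C\to Z$, with $V_A=V_C=0$ and $V_B=0.4$. The ranking $(A,B,C,Z)$ has CATCH $1.2+V_Z$, while $(A,C,Z,B)$ has CATCH $0.4+2V_Z$. One of the two is always optimal. Whether $B$ should precede $C$ therefore depends on whether $V_Z<0.8$.

In general, moving a leaf of value $\beta$ ahead of a set $J$ of events gains $\beta|J|-\sum_{i\in J}V_i$. A leaf can thus test the combined progress made along several branches. This is the mechanism behind Section 4.

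### 3.2 The Branch-Merge Algorithm

Call a set of classes *closed* if it contains all children of its members. Its *sources* are its members with no parent in the set. Connectivity ignores edge directions.

**Algorithm 1 (Branch-Merge).** The input is a closed connected set $U$.

1. If a ranking of $U$ is stored, return it.
2. For each source $r$ of $U$, rank the components of $U\setminus\{r\}$ recursively, combine them by Chain-Merge, and put $r$ in front.
3. Store and return the candidate with the largest CATCH.

We run this on every component of every object and combine the results by Chain-Merge. For $q=0$ the procedure is HierRank. Related decompositions were used for sequencing by Sidney and Steiner (1986), and the recursion on components was used to count linear extensions by Kangas et al. (2016).

**Theorem 3.1.** *On every DAG, Branch-Merge solves (2.1) in $O\big(M(K+q)K^{q+1}\log K+n\log n\big)$ arithmetic operations.*

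*Proof.* A consistent ranking of $U$ starts with a source $r$, and the components of $U\setminus\{r\}$ are closed. Correctness follows from (F2) by induction.

A connected set $U$ spans at least $|U|-1$ edges. If it has $k$ sources, it spans at most $|U|-k+q$ edges. Hence $k\le q+1$. A closed set is determined by its sources, so the number of pairs $(U,r)$ per object is at most
$$\sum_{k\le q+1}k\binom Kk\le eK^{q+1}.$$
For each pair, finding the components, retrieving their rankings and merging them takes $O((K+q)\log K)$ operations. The final merge takes $O(n\log n)$. ∎

## 4 Lower Bounds for Exact Ranking

Throughout this section $M=1$. Let $\mathcal X_1,\dots,\mathcal X_p$ be lists of $N$ vectors in $\{0,1\}^d$. For a *choice* $\mathbf x=(x_1,\dots,x_p)$ with $x_i\in\mathcal X_i$, and rewards $g\in[0,1]^d$, put
$$F_g(\mathbf x)=\sum_{t=1}^d g_t\prod_{i=1}^p x_i(t).$$

**Theorem 4.1.** *Given the lists, there is a polytree with $q=p+1$ and $K=O(p^2Nd+p^3d^3)$, together with a consistent ranking $\pi^{\mathbf x}$ for each choice $\mathbf x$, with the following property. For every $g\in[0,1]^d$ there are values $0\le V_i\le K^{O(1)}$ and a number $A$ such that*
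$$\mathrm{CATCH}(\pi^{\mathbf x};V)=A+F_g(\mathbf x)\ \text{ for all }\mathbf x,\qquad \max_{\pi\ \mathrm{consistent}}\mathrm{CATCH}(\pi;V)=A+\max_{\mathbf x}F_g(\mathbf x).$$
*For $g\equiv1$, the polytree, $V$ and $A$ can be computed in time $N\cdot\mathrm{poly}(p,d,\log N)$.*

*The polytree can be chosen so that only one class has several parents. Alternatively, it can be chosen so that every class has at most two parents and at most three neighbours.*

The proof is in the Supplement. Each list becomes one branch leading to a common class $z$. The leaves ranked before $z$ select one vector on each branch, and further leaves test the coordinates one at a time.

### 4.1 Consequences for Running Time

**Corollary 4.2.** *Restrict (2.1) to either kind of polytree in Theorem 4.1, with $O(\log K)$-bit values in $[0,1]$.*

*(a) The problem is NP-hard.*

*(b) It is W[2]-hard in $q$. Hence no algorithm runs in time $f(q)K^{O(1)}$ for a computable $f$, unless FPT = W[2].*

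*(c) Suppose it can be solved in time $O(K^\theta)$ for some fixed $q\ge3$ and $1\le\theta<q-1$. Then MAX-SAT with $\nu$ variables and $u$ clauses of arbitrary width can be solved in time $2^{\theta\nu/(q-1)}\,\mathrm{poly}(\nu,u)$.*

*Proof.* Consider choosing one set from each of $p$ lists so as to cover as many elements of $\{1,\dots,u\}$ as possible. Use $d=pu$ coordinates $(e,j)$. Encode a set $S$ in list $i$ by
$$x(e,j)=\begin{cases}\mathbb I(e\notin S),& i<j,\\ \mathbb I(e\in S),& i=j,\\ 1,& i>j.\end{cases}$$
The product at $(e,j)$ equals 1 exactly when the $j$th chosen set is the first to contain $e$. So for $g\equiv1$, $F_g$ counts the covered elements.

Apply Theorem 4.1 and round the values to within $K^{-3}$. Every CATCH changes by less than $1/K$, so an optimal ranking still determines the integer $\max F_g$. Rescaling gives $O(\log K)$-bit values in $[0,1]$.

With identical lists, this decides whether a set system has a cover by $p$ sets. That problem is NP-hard, and W[2]-hard in $p$ (Downey and Fellows, 1999). This proves (a) and (b).

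For (c), split the variables into $p=q-1$ groups, as in Pătraşcu and Williams (2010). For each assignment of a group, list the set of clauses that it satisfies. Then $N=2^{\lceil\nu/p\rceil}$ and $K=O(Nu+u^3)$, which gives the stated time. ∎

Part (c) is an implication, and we do not assume the exponential time hypothesis or its strong form. The bibliography of Jansen (2026) lists a work announcing a subexponential algorithm for 3-SAT, which we have not examined. The next bound needs no hypothesis.

### 4.2 Consequences for Linear Programs

CATCH is an affine function of the rank vector $\pi$. A linear program *represents* a hierarchy if the convex hull of its consistent rank vectors is an affine image of the feasible region. One such program solves (2.1) for all values. Its *size* is its number of inequalities.

**Corollary 4.3.** *For each fixed $q\ge2$, there are arbitrarily large polytrees of either kind for which every representing linear program has size at least $K^{0.58(q-1)}$. If $q$ is unrestricted, the required size can be $2^{\Omega(K^{1/9})}$.*

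*Proof.* We use the unique-disjointness method of Fiorini et al. (2015). Split $b\in\{0,1\}^R$, where $R=pr$, into $p$ groups of $r$ bits. Use one coordinate for each of the $4R^2$ conditions "$b_j=\epsilon$ and $b_k=\epsilon'$". List $i$ has one vector for each assignment of group $i$, with a 1 at every condition that the assignment does not contradict. Choices then correspond to strings $b$, and each product indicates whether its condition holds.

The four indicators for a pair $(j,k)$ sum to 1. Hence every quadratic function of $b$ equals some $F_g$ after a shift and a positive rescaling. In particular, for each $a\in\{0,1\}^R$ we can arrange
$$F_g(b)=\kappa_a-\tau_a(a^{\mathrm T}b-1)^2,\qquad \tau_a>0.$$
Let $V^a$ and $A^a$ be given by Theorem 4.1. The inequality $\mathrm{CATCH}(\pi;V^a)\le A^a+\kappa_a$ holds for all consistent $\pi$. Its slack at $\pi^b$ is $\tau_a(a^{\mathrm T}b-1)^2$, and $\pi^b$ does not depend on $a$.

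A representation of size $h$ expresses any such slack matrix as a sum of at most $h+1$ nonnegative rank-one matrices (Yannakakis, 1991). Their supports are rectangles that cover all pairs with $a^{\mathrm T}b=0$ and contain no pair with $a^{\mathrm T}b=1$. At least $1.5^R$ such rectangles are needed (Kaibel and Weltge, 2015). Thus $h\ge1.5^{pr}-1$.

For fixed $p$ and growing $r$, we have $K=2^{r(1+o(1))}$ and $\log_2 1.5>0.58$. For $r=1$ and growing $p$, we have $K=O(p^9)$. ∎

## 5 Approximate Ranking of Many Objects

Pooling many objects makes a nearly optimal ranking easy to find. The algorithm below is the block method of Chekuri and Motwani (1999) and Margot et al. (2003). We compute its guarantee for CATCH and give a converse.

**Proposition 5.1.** *Suppose that all values are nonnegative.*

*(a) On every DAG, a consistent ranking with at least $1-1/M$ times the optimal CATCH can be found in polynomial time.*

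*(b) Fix $M$ and $0<\varepsilon\le1/M$. A polynomial-time guarantee of $\rho=1-1/M+\varepsilon$ on all DAGs would give a polynomial-time $(2-M\varepsilon)$-approximation for minimizing $\sum_iV_i\pi_i$ on all DAGs.*

*Proof.* (a) Apply (F3) to each object, merge the blocks by non-increasing mean, and rank each block in any consistent way. Let $W=\sum_iV_i$. Let $Q$ be the CATCH of this ranking after each value is replaced by its block mean.

By (F3), this replacement cannot decrease the sum over a prefix of any consistent ranking. Our ranking sorts the replaced values, so $Q$ is at least the optimum, and $Q\ge W(n+1)/2$. Undoing the replacement loses at most $W(K-1)/2$, since blocks have at most $K$ events. The relative loss is at most $(K-1)/(MK+1)\le1/M$.

(b) By (F3) it suffices to treat one block, with $K$ events, total value $W$ and optimal CATCH $c^*\le(K+1)W/2$. Run the assumed algorithm on $M$ copies of the block.

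Write CATCH as $\sum_iV_i+\sum_{i\text{ before }j}V_i$. Every prefix of a copy has mean at most $W/K$. The pairs between two copies therefore contribute at most $KW$, with equality if the copies are not interleaved. So the optimum is $Mc^*+\binom M2KW$, and the output restricted to some copy has CATCH $c$ satisfying
$$c^*-c\le(1-\rho)\Big(c^*+\frac{M-1}2KW\Big)\le(1-M\varepsilon)\frac{(K+1)W}2 .$$
On one copy, $\sum_iV_i\pi_i=(K+1)W-\mathrm{CATCH}$, whose minimum is at least $(K+1)W/2$. The claim follows. ∎

Bansal and Khot (2009) show that beating the factor 2 for this scheduling problem is NP-hard, assuming a strengthened form of the Unique Games Conjecture. Woeginger (2003) shows that unit processing times do not change the threshold.

## 6 Discussion

The exactness of HierRank extends to every DAG, at the price of one more factor of $K$ per additional edge. Corollary 4.2(c) shows that the resulting exponent cannot be lowered by more than 3 without an exponential speed-up for general MAX-SAT. Neither small degree nor the absence of undirected cycles removes the difficulty.

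These are worst-case statements about values that violate the hierarchy. By Proposition 5.1, they matter most when few objects are ranked, as in the diagnosis of a single patient. We have not closed the gap between the exponents $q-1$ and $q+2$. We also do not know whether linear programs of size $K^{O(q)}$ exist.

## Supplement: Proof of Theorem 4.1

### A.1 Items with lengths

We first work with *items* $j$ that have an integer length $\ell_j\ge1$, a value $V_j$ and mean $V_j/\ell_j$. The *cost* of a consistent order is
$$\Gamma=\sum_{i\text{ before }j}\ell_iV_j .$$
Facts (F1) and (F2) hold for minimizing $\Gamma$, with the mean of a set defined as its total value over its total length. This is the form in which Sidney and Lawler state them.

Items are converted into classes in the standard way. Add $\gamma\ell_j$ to every $V_j$, with $\gamma$ an integer just large enough to make all values nonnegative. This changes $\Gamma$ by a constant. Replace item $j$ by a chain of $\ell_j$ classes with values $0,\dots,0,V_j$. Each edge $i\to j$ leaves the last class of $i$ and enters any chosen class of $j$.

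A ranking that keeps all chains contiguous has CATCH equal to a constant minus $\Gamma$. Given any consistent ranking, order the items by their last classes and make the chains contiguous. The result is consistent, and no last class moves later, so CATCH does not decrease. It therefore suffices to prove the theorem for items, with $-\Gamma$ in place of CATCH.

### A.2 The construction

**Preparing the lists.** Put $C=p(N-1)$ and $P=p+1$. Add a list $\mathcal X_0$ consisting of $C+1$ all-ones vectors, and index every list from 0. Each choice of indices $(c_1,\dots,c_p)$ extends uniquely to $c=(c_0,\dots,c_p)$ with $\sum_ic_i=C$.

Let $k=\lceil\log_2P\rceil$, and write list numbers as $k$-bit vectors. Replace each $x\in\mathcal X_i$ by
$$\big(x(t)+\langle\omega,i\rangle \bmod 2\big)_{t\le d,\ \omega\in\{0,1\}^k}.$$
The new dimension is $m=2^kd$, so $P\le m<2Pd$. Any two vectors from different lists now differ in exactly $m/2$ coordinates.

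Renumber the coordinates $t=1,\dots,m$. The *original* coordinates, those with $\omega=0$, keep their bits and their rewards. All others receive the reward $g_t=-1$.

**Items.** Set
$$\mu_t=5(m+1-t),\qquad H=3\sum_t\mu_t\le15m^2,\qquad s=3m+1,$$
$$w=6m,\qquad \alpha=20m^2,\qquad \Lambda=2\alpha,\qquad T=5m\Lambda .$$

* The **word** of a vector $x$ is a chain of $3m$ unit-length items. Its $t$th triple, called *level* $t$, has values
$$(\mu_t+2,\ \mu_t-1,\ \mu_t-1)\ \text{ if }x(t)=1,\qquad(\mu_t+1,\ \mu_t+1,\ \mu_t-2)\ \text{ if }x(t)=0.$$
The values in a word are positive, non-increasing and at most $7m$. They sum to $H$.
* **Spine** $i$, for $0\le i\le p$, is the chain of the words of $\mathcal X_i$. Between consecutive words is a unit-length **separator** of value $-H$.
* Each separator has a leaf child, a **selector**, of length $w$ and mean $\alpha$.
* The **marker spine** is a chain of $m$ **markers**. Marker $t$ has length $\Lambda$ and mean $\mu_t$.
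* Marker $t$ has a unit-length leaf child, **probe** $t$, of value $\beta_t$.
* An item $z$ of length $T$ is a child of the last item of each of the $p+2$ spines.

This is a polytree with $q=p+1$ and total length $K=O(pNm+m^3)$. If all edges into $z$ enter its first class, only that class has several parents. If they enter its first $p+2$ classes, one each, then every class has at most two parents and three neighbours.

### A.3 The values of the probes and of $z$

Let $L$ be the total length of all items other than selectors. Define
$$E=\frac sw\Big(pH+\frac{\Lambda H}3\Big),\qquad W=\alpha\Big(L-Cs-\frac s2\Big)-E,$$
and, for $1\le t\le m$,
$$a_t=t(\Lambda+1)+P(3t-2),\qquad b_t=\Lambda\sum_{u\le t}\mu_u+3P\sum_{u<t}\mu_u+P(\mu_t+2),\qquad \lambda_t=L-Cs-a_t .$$
Since $L\ge T+m(\Lambda+1)+Cs+3mP$, we have $\lambda_t\ge T$. Define $\beta_1,\dots,\beta_m$ successively by
$$\beta_t\lambda_t+b_t+\sum_{u=1}^t\beta_u-W=g_t. \tag{A.1}$$
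Finally, give $z$ the value that makes the total value of all non-selector items equal to $W$.

**Lemma A.1.** $\alpha<\beta_1<\dots<\beta_m\le2\alpha$.

*Proof.* Equation (A.1) also holds at $t=0$ if we set $\beta_0=\alpha$, $a_0=b_0=0$, $\lambda_0=L-Cs$ and $g_0=\alpha s/2+E$. From $s/w\le2/3$ and $p\le\Lambda/3$ we get $E\le7m^2\Lambda$. Hence $0<g_0\le8m^2\Lambda$.

Put $\delta_t=a_t-a_{t-1}-1\in[\Lambda,2\Lambda]$. Subtracting consecutive equations gives
$$(\beta_t-\beta_{t-1})(\lambda_t+1)=\beta_{t-1}\delta_t-(b_t-b_{t-1})+(g_t-g_{t-1}).$$
Here $0\le b_t-b_{t-1}\le7m\delta_t$ and $|g_t-g_{t-1}|\le9m^2\delta_t$.

If $\beta_{t-1}\in[\alpha,2\alpha]$, the right side lies between $4m^2\delta_t$ and $5\alpha\Lambda$. Therefore $0<\beta_t-\beta_{t-1}\le5\alpha\Lambda/T=\alpha/m$. Induction completes the proof. ∎

### A.4 The candidate orders

Every spine item precedes $z$. Call a selector or probe *early* if it precedes $z$, and *late* otherwise.

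Suppose a late selector hangs nearer the start of its spine than an early one. Swapping the two preserves consistency and cost. So we may assume that the early selectors on spine $i$ are its first $c_i$. Call word number $c_i$ the *current word* of that spine. Let $D=\sum_ic_i$, and let $Y$ be the set of early probes.

**Lemma A.2.** *Given $(c,Y)$, the following order $\sigma(c,Y)$ has minimum cost.*

1. *The $D$ blocks of the form (word, separator, early selector).*
2. *For $t=1,\dots,m$: the level-$t$ items of the current words with values above $\mu_t$, then marker $t$, then probe $t$ if $t\in Y$, then the remaining level-$t$ items of the current words. Word items are sorted by value.*
3. *The remaining spine items, in blocks of the form (separator, word).*
4. *The item $z$, then the late probes by decreasing $t$, then the late selectors.*

*Proof.* Given $(c,Y)$, the parts before and after $z$ can be optimized separately. The late items are unconstrained, so they are sorted by mean. By Lemma A.1 this gives part 4.

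The items before $z$ form a forest, to which we apply (F1) and (F2) from the leaves upward. From its current word onward, spine $i$ is a chain. Its blocks are the single items of the current word, followed by (separator, word) blocks of mean 0.

Moving up the spine, each early selector has a larger mean than every block of its sibling subtree. It therefore directly follows its separator. Together with the preceding word, they form one block, of mean $\alpha w/(w+s)\in(7m,\alpha)$.

In the same way, an early probe directly follows its marker. They form one block, whose mean lies in $(\mu_t,\mu_t+1)$ because $\mu_t<\beta_t\le\Lambda$. A marker with a late probe is a block of mean $\mu_t$. Sorting all these blocks by mean gives parts 1–3. ∎

Fix any consistent rule for ties. Then $\sigma(c,Y)$ does not depend on the rewards.

### A.5 The cost of a candidate

Let $Z_t$ be the number of current words whose vector has a 0 at coordinate $t$.

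**Lemma A.3.** *There is a number $\Gamma_0$, independent of $(c,Y)$, such that*
$$\Gamma(\sigma(c,Y))=\Gamma_0+\frac{w\alpha s}2(D-C)^2-\sum_{t\in Y}\Big[g_t-(\beta_t-\mu_t)Z_t-\beta_ts(D-C)\Big]. \tag{A.2}$$

*Proof.* First let $Y=\emptyset$, and sum the cost over pairs of items. Three kinds of pairs contribute a constant: two selectors, two items of the same spine, and two non-selectors of which one is $z$ or a probe. Two kinds remain.

*A selector and a non-selector.* The non-selectors before the $j$th early selector have total length $js$ and total value 0. That selector therefore contributes $js\,w\alpha+wW$. A late selector contributes $Lw\alpha$.

*Items of different spines.* Charge each pair to its earlier item. Each of the $Ds$ spine items in part 1 is followed by value $H$ on each of the other $p$ list spines, and by value $\Lambda H/3$ on the marker spine. This gives $DwE$ in total.

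An item in part 2 or 3 is followed, in part 3 of the other spines, by whole blocks of value 0. So only pairs within part 2 are left. Their total is constant, for the following reasons.

* A word item of value $v$ and marker $t$ contribute $\Lambda\min(v,\mu_t)$. The sum over a level-$t$ triple is $\Lambda(3\mu_t-2)$ for either bit. The sum over a triple at another level $u$ is $3\Lambda\min(\mu_t,\mu_u)$.
* Two word items contribute the smaller of their values. Two triples at different levels contribute $9\min(\mu_t,\mu_u)$. Two triples at level $t$ contribute $9\mu_t-6$ if their bits agree, and $9\mu_t-8$ otherwise. Any two current words disagree at exactly $m/2$ levels.

Up to a constant, the cost of $\sigma(c,\emptyset)$ is therefore
$$\sum_{j=1}^Dw\big[\alpha(js-L)+W+E\big]=w\alpha s\sum_{j=1}^D\Big(j-C-\frac12\Big)=\frac{w\alpha s}2\big[(D-C)^2-C^2\big].$$

Now move probe $t$ from late to early. It passes the set $J_t$ consisting of all spine items after marker $t$, the item $z$, and all probes $u>t$. Those probes are passed whether they are early or late, so $J_t$ does not depend on $Y$.

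The non-selectors outside $J_t$ are:

* the $Ds$ spine items of part 1, of total value 0;
* markers and probes $1,\dots,t$;
* levels $1,\dots,t-1$ of the $P$ current words;
* $P+Z_t$ items at level $t$, of total value $P(\mu_t+2)+Z_t\mu_t$.

Hence
$$\ell(J_t)=\lambda_t-s(D-C)-Z_t,\qquad V(J_t)=W-b_t-\sum_{u=1}^t\beta_u-Z_t\mu_t .$$
The move saves $\beta_t\ell(J_t)-V(J_t)$. By (A.1), this is the bracket in (A.2). ∎

### A.6 Conclusion

If $D\ne C$, then (A.2), $w=6m$ and $\beta_t\le2\alpha$ give
$$\Gamma-\Gamma_0\ge3m\alpha s\,|D-C|-m\big(1+2\alpha s\,|D-C|\big)>0 .$$
Taking $D=C$ and $Y=\emptyset$ gives cost $\Gamma_0$, so every optimal candidate has $D=C$.

When $D=C$, an early probe $t$ saves $g_t$ if $Z_t=0$. It increases the cost if $Z_t\ge1$, because $\beta_t-\mu_t>1$. A best $Y$ is therefore the set of original coordinates at which all chosen vectors equal 1. For this $Y$, the cost is $\Gamma_0-F_g(\mathbf x)$, where $\mathbf x$ is the choice indexed by $c_1,\dots,c_p$.

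Let $\pi^{\mathbf x}$ be the ranking of classes obtained from this order by Section A.1. It does not depend on $g$, and both identities of the theorem follow.

All values are bounded by a polynomial in $K$. For $g\equiv1$, the only values that may be non-integers are those of the probes and $z$, and by (A.1) they have $O(m\log K)$ bits. The number $A$ is found by evaluating one order $\sigma(c,\emptyset)$ with $D=C$. This gives the stated running time. ∎
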